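\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bq}{\mathbf q}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bn}{\mathbf n}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Replacing Duration-differentiated Contracts by Logarithmically Many Tariffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duration-differentiated contract lets the supplier choose the slots in which a load is served. A tariff leaves that choice to the load, and loads that see the same prices crowd into the same slots. We ask how many distinct tariffs are needed to do the work of the contracts. There are $T$ slots, a known supply, and a continuum of interruptible loads, each indifferent to timing within its own set of available slots. The loads are split into groups without regard to their needs, and each group faces one vector of slot prices. Suppose that loads choose uniformly among their cheapest schedules. We show that whenever contracts could serve all the loads, $\lceil H_T\ln(1/\eps)\rceil$ tariffs can serve a share $1-\eps$ of them, and the unused supply is adequate for the rest. Here $H_T$ is the harmonic number. In the worst case this count is optimal up to a factor $1+o(1)$ as $T\to\infty$, provided $\eps\le1/2$ and $\ln(1/\eps)\le T^{o(1)}$. If all loads break ties in the same fixed order, the worst-case count is $\lceil(1-\eps)T\rceil$. The logarithmic number of tariffs also yields a fraction $1-\eps$ of the optimal welfare when supply is positive, shortfalls have a linear cost or are forbidden, and at any prices almost every consumer has a unique best service. Utilities need not be concave.
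\end{abstract}

\section{Introduction}\label{sec-intro}

A supplier with variable renewable generation has two ways to make demand follow supply. It can sell contracts that give it the right to schedule the loads, or it can publish time-varying prices and let the loads schedule themselves. Contracts require new products, reports of each consumer's needs, and control of individual devices. It is therefore important to know how much of their benefit can be had from prices alone.

Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite{source} studied contracts for a continuum of \emph{duration-differentiated} (DD) loads, which need a fixed power during any $h$ of $T$ slots. They characterized adequate supplies by majorization and showed that a forward market for these contracts is efficient without concavity of utilities. The model has been extended to rate limits and to individual availability windows \cite{rate,mo,angeli}. The comparison with prices in \cite{source} is an example, as is the one in the companion paper \cite{companion}. In the example of \cite{source}, consumers are indifferent among equally cheap slots, so the price does not determine how they divide among those slots. A contract gives that decision to the supplier.

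Synchronized response to tariffs remains a concern in distribution networks \cite{zadoks}, and several remedies are known. One adds a strictly convex term to each load's objective \cite{ma,gan}. Another sends each consumer her own randomly perturbed prices \cite{dalkilic,papa}. For general markets, Hsu et al.\ \cite{hsu} show that equilibrium prices nearly coordinate buyers with generic valuations, but indifference to timing is not generic. Prices can also be revised between buyers \cite{cohen} or varied across the copies of a good \cite{huang} when buyers are served in sequence. We study the range between one public tariff and a separate tariff for every consumer. Carath\'eodory's theorem implies that $T$ tariffs reproduce any contract allocation and that $\lceil(1-\eps)T\rceil$ tariffs serve a share $1-\eps$ of the loads. We know of no better worst-case bound in earlier work.

We show that if loads break ties uniformly at random, the worst-case number of tariffs needed to serve a share $1-\eps$ is
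\[
(1+o(1))\,\ln T\,\ln(1/\eps)
\]
as $T\to\infty$, for $\eps\le1/2$ with $\ln(1/\eps)\le T^{o(1)}$. The supplier is assumed to know the supply and the aggregate composition of the loads, and each tariff group is a random sample of the population. The upper bound allows arbitrary durations and availability sets, and its group sizes depend on neither the loads nor the supply. The lower bound holds already for the loads of \cite{source}, and for every distribution of tie-breaking priorities. We also prove the corresponding welfare guarantee for non-concave utilities, under the assumptions of \S\ref{sec-market}.

The main step is a decomposition theorem. Any profile that contracts can produce can be produced \emph{exactly} with a share $1/H_T$ of the loads on a single tariff and the others on contracts. For loads of unit duration a harmonic factor is to be expected. It appears in the analysis of the randomized greedy forecaster \cite{blum}, and in the potentials of Rosenthal \cite{rosenthal} and of Hart and Mas-Colell \cite{hart} that underlie Shapley cost sharing \cite{moulin}. Our proof borrows the potential method from this work. What it adds is a two-parameter potential that handles every duration and keeps the remainder exactly schedulable. This allows the step to be repeated with geometric convergence. In geometric terms, the theorem bounds Schneider's non-convexity index \cite{schneider} of the set of tariff responses by $H_T-1$. The use of that index to control Minkowski sums is known \cite{fradelizi}.

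Section \ref{sec-adequacy} states the main theorem and proves the decomposition. Section \ref{sec-market} treats welfare. The lower bounds are constructed in \S\ref{sec-cases}, and \S\ref{sec-compare} transfers the main one to the market. Section \ref{sec-conclusions} lists what remains open.

\subsection*{Notation}

The slots are $[T]=\{1,\dots,T\}$ with $T\ge2$. Vectors are in bold type. For $A\subset[T]$, $\one_A$ is the indicator vector of $A$ and $\bz(A)=\sum_{t\in A}z_t$. Inequalities between vectors hold in each coordinate. We write $a^+=\max(a,0)$, $H_N=1+\frac12+\dots+\frac1N$, and $H=H_T$.

\section{Adequacy Conditions}\label{sec-adequacy}

In this section the demands are fixed and only their timing responds to prices.

\textbf{Consumers.} Consumer $x\in[0,1]$ needs $\ell(x)\ge0$ kW during $h(x)$ slots of her availability set $W(x)\subset[T]$, where $1\le h(x)\le|W(x)|$. Her \emph{type} is $\omega=(h,W)$. A \emph{schedule} for this type is a set $S\subset W$ with $|S|=h$. A population is described by the numbers $m_\omega<\infty$, the integrals of $\ell$ over the consumers of each type. Loads with $W=[T]$, which are those of \cite{source}, are called \emph{common-window} loads.

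\textbf{Contracts.} Under DD contracts the supplier picks the schedules. Each type can be divided in any proportions, so the attainable load profiles form the polytope
\[
\cB=\sum_\omega m_\omega\,\mathrm{conv}\{\one_S: S\text{ is a schedule for }\omega\}.
\]
The supply $\bq=(q_1,\dots,q_T)$ is \emph{adequate} if $\bz\le\bq$ for some $\bz\in\cB$.

\textbf{Tariffs.} A tariff is a vector $\bmu$ of slot prices. Let $\cF_\omega(\bmu)$ be the family of schedules for $\omega$ that minimize $\bmu(S)$, let $c_\omega(\bmu)$ be the minimum, and put $c=\sum_\omega m_\omega c_\omega$. The family $\cF_\omega(\bmu)$ depends only on the weak order in which $\bmu$ ranks the slots.

A \emph{tie-breaking rule} is a probability distribution $\nu$ on priority orders of the slots. A load draws an order from $\nu$, sorts $W$ by price and then by priority, and takes the first $h$ slots. The \emph{response} of the population is
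\[
\bsig(\bmu)=\sum_\omega m_\omega\bsig_\omega(\bmu)\in\cB,
\]
where $\bsig_\omega(\bmu)$ is the mean of $\one_S$ for the schedule $S$ so chosen. Under the \emph{uniform rule} all orders are equally likely, and $S$ is uniform on $\cF_\omega(\bmu)$. A rule is \emph{synchronous} if it consists of one order, such as earliest slot first. We use the uniform rule unless another is named.

\textbf{Groups.} Consumers are assigned to tariffs independently of their characteristics. A group of share $w$ is thus a copy of the population scaled by $w$, and on tariff $\bmu$ it draws $w\bsig(\bmu)$.

\subsection{Adequacy under Tariffs}

\begin{definition}
We say that $K$ tariffs \emph{serve a share $1-\eps$} from the supply $\bq$ if there are tariffs $\bmu^1,\dots,\bmu^K$ and shares $w_k\ge0$ with
\begin{equation}\label{eq-serve}
\sum_{k=1}^K w_k=1-\eps,\qquad \sum_{k=1}^K w_k\bsig(\bmu^k)\le\bq .
\end{equation}
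$K_\nu(T,\eps)$ is the least $K$ for which this is possible under the rule $\nu$ for every population and every adequate supply.
\end{definition}

Dividing \eqref{eq-serve} by $1-\eps$ gives a second reading. The whole population can be placed on $K$ tariffs if supply is raised by a reserve margin of $\eps/(1-\eps)$.

\begin{theorem}\label{thm-main}
Let $0<\eps<1$.
\begin{enumerate}
\item[(i)] For the uniform rule, $K_\nu(T,\eps)\le\lceil H\ln(1/\eps)\rceil$.
\item[(ii)] For every rule and every integer $M$ with $1\le M\le T/2$,
\begin{equation}\label{eq-lower}
K_\nu(T,\eps)\ge\big(H_{\lfloor T/M\rfloor}-1\big)\,\eps^{1/M}\ln(1/\eps).
\end{equation}
This holds even if only common-window loads are allowed.
\item[(iii)] For a synchronous rule, $K_\nu(T,\eps)=\lceil(1-\eps)T\rceil$.
\end{enumerate}
\end{theorem}

Part (i) is proved in this section, and parts (ii) and (iii) in \S\ref{sec-cases}.

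\begin{corollary}\label{cor-sharp}
Let $T\to\infty$ with $\eps\le1/2$ and $\ln(1/\eps)\le T^{o(1)}$. For the uniform rule,
\[
K_\nu(T,\eps)=(1+o(1))\ln T\ln(1/\eps),
\]
and no rule has a smaller leading term.
\end{corollary}
\begin{proof}
Take $M=\lceil\ln T\ln(1/\eps)\rceil$ in \eqref{eq-lower}. Then $\eps^{1/M}\ge e^{-1/\ln T}\to1$. Also $M=T^{o(1)}$, so $H_{\lfloor T/M\rfloor}\sim\ln T$.
\end{proof}

We need the standard description of $\cB$, which goes back to Gale \cite{gale}; see also \cite{mo,angeli}. For $\omega=(h,W)$ put $D_\omega(A)=(h-|W\setminus A|)^+$. This is the least value of $|S\cap A|$ over the schedules for $\omega$. Thus $D(A)=\sum_\omega m_\omega D_\omega(A)$ is the energy that cannot be moved out of $A$. For common-window loads it is a tail sum of the demand duration curve.

\begin{lemma}\label{lem-B}
Let $\bz([T])=D([T])$. Let $\bmu$ take the distinct values $v_1<\dots<v_p$, and put $A_i=\{t:\mu_t\ge v_i\}$. Then
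\begin{equation}\label{eq-abel}
\bmu\cdot\bz-c(\bmu)=\sum_{i=2}^p(v_i-v_{i-1})\big(\bz(A_i)-D(A_i)\big).
\end{equation}
Moreover, $\bz\in\cB$ if and only if $\bz(A)\ge D(A)$ for all $A\subset[T]$.
\end{lemma}
\begin{proof}
We have $\bmu=v_1\one_{[T]}+\sum_{i\ge2}(v_i-v_{i-1})\one_{A_i}$, and a cheapest schedule for $\omega$ meets each $A_i$ in exactly $D_\omega(A_i)$ slots. This gives \eqref{eq-abel}. Points of $\cB$ satisfy the inequalities by the definition of $D$. Conversely, the inequalities and \eqref{eq-abel} give $\bmu\cdot\bz\ge c(\bmu)=\min_{\by\in\cB}\bmu\cdot\by$ for all $\bmu$. So no hyperplane separates $\bz$ from $\cB$.
\end{proof}

\subsection{Exact Decomposition}

\begin{theorem}\label{thm-split}
For every $\bz\in\cB$ there are $\bn\in\{0,\dots,T-1\}^T$ and $\by\in\cB$ such that
\begin{equation}\label{eq-split}
\bz=\frac1H\,\bsig(\bn)+\Big(1-\frac1H\Big)\by .
\end{equation}
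\end{theorem}

The proof uses a measure of how much freedom a tariff leaves to a load.

\begin{definition}
A \emph{tie} with parameters $(r,s)$ is a family $\cF=\{I\cup R: R\subset E,\ |R|=r\}$, where $I$ and $E$ are disjoint sets of slots and $|E|=r+s$. Its \emph{potential} is
\[
\Phi(\cF)=\sum_{a=1}^r\sum_{b=1}^s\frac1{a+b}.
\]
\end{definition}

If $r,s\ge1$, the family determines $I$, $E$, $r$ and $s$. Otherwise it has one member and $\Phi=0$. So $\Phi$ is well defined. Every $\cF_\omega(\bmu)$ is a tie, with $E$ the set of slots of $W$ whose price equals the $h$th lowest price in $W$.

\begin{lemma}\label{lem-tie}
Let $\cF$ be a tie and $A\subset[T]$. Let $a_{\min}$, $a_{\rm av}$ and $a_{\max}$ be the minimum, mean and maximum of $|S\cap A|$ over $S\in\cF$. The members attaining the minimum form a tie $\cF^A$, and
\begin{equation}\label{eq-tie}
a_{\rm av}-a_{\min}\ \le\ \Phi(\cF)-\Phi(\cF^A)\ \le\ (H-1)(a_{\max}-a_{\min}).
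\end{equation}
\end{lemma}
\begin{proof}
We may assume $r,s\ge1$. Let $e=|E\cap A|$. Apart from the common term $|I\cap A|$,
\[
a_{\min}=(e-s)^+,\qquad a_{\rm av}=\frac{re}{r+s},\qquad a_{\max}=\min(e,r).
\]
Regard $\Phi(\cF)$ as the sum of the $r\times s$ array with entries $1/(a+b)$.

If $e\le s$, the minimizers are the members that avoid $E\cap A$. They form a tie with parameters $(r,s-e)$. The drop in $\Phi$ is the sum of a subarray with $\alpha=r$ rows and $\alpha'=e$ columns.

If $e>s$, the minimizers contain $E\setminus A$ and any $e-s$ slots of $E\cap A$. They form a tie with parameters $(e-s,s)$. The drop is the sum of a subarray with $\alpha=r+s-e$ rows and $\alpha'=s$ columns.

In both cases
\[
a_{\rm av}-a_{\min}=\frac{\alpha\alpha'}{r+s},\qquad a_{\max}-a_{\min}=\min(\alpha,\alpha').
\]
Every entry of the array is at least $1/(r+s)$, which gives the left inequality. The entries of any one row or column are distinct members of $\{1/2,\dots,1/T\}$, so they add up to at most $H-1$. Summing by rows or by columns, whichever are fewer, gives the right inequality.
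\end{proof}

The next lemma describes the effect of raising the price of a set of slots by one unit. The left inequality in \eqref{eq-tie} accounts for the ties that are broken, and the right one for the ties that are created. We prove it with a parameter $\Lambda\ge H$ for use in the Appendix.

\begin{lemma}\label{lem-step}
Let $\Lambda\ge H$ and $\psi_\omega(\bn)=\Lambda c_\omega(\bn)-\Phi(\cF_\omega(\bn))$. For all $\bn\in\mathbb Z^T$ and $A\subset[T]$,
\[
\psi_\omega(\bn+\one_A)-\psi_\omega(\bn)\ge\bsig_\omega(\bn)(A)+(\Lambda-1)D_\omega(A).
\]
\end{lemma}
\begin{proof}
Put $\cF=\cF_\omega(\bn)$ and $\cF'=\cF_\omega(\bn+\one_A)$. Since $\bn$ is integral, the vectors $\bn+\theta\one_A$ with $0<\theta<1$ all rank the slots in the same way. They therefore have the same family $\cG$ of cheapest schedules. Taking $\theta$ near $0$ shows that $\cG=\cF^A$. Taking $\theta$ near $1$ shows that $\cG$ consists of the members of $\cF'$ that maximize $|S\cap A|$. As all schedules have the same size, this says $\cG=(\cF')^{[T]\setminus A}$.

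Let $\kappa$ be the common value of $|S\cap A|$ on $\cG$. Because $\cG\subset\cF\cap\cF'$,
\[
c_\omega(\bn+\one_A)-c_\omega(\bn)=\kappa .
\]
The left inequality in \eqref{eq-tie}, applied to $\cF$ and $A$, gives
\[
\Phi(\cF)-\Phi(\cG)\ge\bsig_\omega(\bn)(A)-\kappa .
\]
On $\cF'$ the number $|S\cap A|$ lies between $D_\omega(A)$ and $\kappa$, so $|S\setminus A|$ varies by at most $\kappa-D_\omega(A)$. The right inequality, applied to $\cF'$ and $[T]\setminus A$, gives
\[
\Phi(\cF')-\Phi(\cG)\le(\Lambda-1)\big(\kappa-D_\omega(A)\big).
\]
The increment of $\psi_\omega$ is $\Lambda\kappa+\Phi(\cF)-\Phi(\cF')$. When the last two bounds are substituted, the terms in $\kappa$ cancel and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-split}]
For $\bn\in\mathbb Z^T$ define
\begin{equation}\label{eq-Psi}
\Psi(\bn)=\sum_\omega m_\omega\psi_\omega(\bn)-\Lambda\,\bn\cdot\bz
=-\Lambda\big(\bn\cdot\bz-c(\bn)\big)-\sum_\omega m_\omega\Phi(\cF_\omega(\bn)).
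\end{equation}
Replace the distinct values of $\bn$, in increasing order, by $0,1,2,\dots$. This changes no $\cF_\omega(\bn)$. By \eqref{eq-abel} it does not increase $\bn\cdot\bz-c(\bn)$, since every term there is non-negative and every gap becomes $1$. Hence $\Psi$ attains its maximum over $\mathbb Z^T$ at some $\bn\in\{0,\dots,T-1\}^T$.

At a maximizer, Lemma \ref{lem-step} gives, for every $A$,
\[
0\ge\Psi(\bn+\one_A)-\Psi(\bn)\ge\bsig(\bn)(A)+(\Lambda-1)D(A)-\Lambda\bz(A).
\]
So $\by=(\Lambda\bz-\bsig(\bn))/(\Lambda-1)$ satisfies $\by(A)\ge D(A)$ for all $A$. Also $\by([T])=D([T])$. By Lemma \ref{lem-B}, $\by\in\cB$. Take $\Lambda=H$.
\end{proof}

\subsection{Allocation}

The remainder $\by$ in \eqref{eq-split} lies in the same polytope as $\bz$, so it can be decomposed in turn.

\begin{corollary}\label{cor-K}
Let $w_k=\frac1H(1-\frac1H)^{k-1}$ and $\beta_K=w_1+\dots+w_K=1-(1-\frac1H)^K$. For every $\bz\in\cB$ there are $\bn^1,\dots,\bn^K\in\{0,\dots,T-1\}^T$ and $\by\in\cB$ with
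\begin{equation}\label{eq-K}
\bz=\sum_{k=1}^K w_k\bsig(\bn^k)+(1-\beta_K)\by .
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm-split} to $\bz$, then to its remainder, and so on $K$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Choose $\bz\in\cB$ with $\bz\le\bq$, and let $K=\lceil H\ln(1/\eps)\rceil$. Then $1-\beta_K<e^{-K/H}\le\eps$. Since $\by\ge0$ in \eqref{eq-K}, scaling the shares down to total $1-\eps$ gives \eqref{eq-serve}.
\end{proof}

Equation \eqref{eq-K} says more than \eqref{eq-serve}. The loads outside the tariff groups can all be served by contracts from the supply that is left. This remains true after the shares are scaled down, because $\cB$ is convex. The shares $w_k$ depend only on $T$, so meters can be assigned to groups once, and only the prices change from day to day.

\begin{remark}
With $T=288$ five-minute slots, $18$ tariffs serve more than $95\%$ of any population from any adequate supply. A synchronous rule can need $274$.
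\end{remark}

\begin{remark}
For common-window loads it is enough to know the generation duration curve, as in \cite{source}. Both $\cB$ and the uniform rule are invariant under permutations of the slots. The tariffs can therefore be published as prices for the largest supply, the second largest, and so on. Each load picks its ranks in advance, and the supplier announces the rank of a slot when it observes the supply in that slot.
\end{remark}

The tariffs can be computed efficiently at the cost of a factor $2$ in their number.

\begin{theorem}\label{thm-compute}
Given a list of types with rational powers $m_\omega$ and a rational $\bz\in\cB$, a decomposition \eqref{eq-split} with $2H$ in place of $H$ can be found in polynomial time.
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\section{Market Implementation}\label{sec-market}

We now let consumers choose their services. The market is specified as follows.

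\begin{itemize}
\item Consumers: Consumer $x$ has a fixed availability set $W(x)$, a Borel function of $x$. She chooses a service $(\ell,h)$ with $0\le\ell\le\bar\ell$ and $1\le h\le|W(x)|$. Her utility $U(x,\ell,h)$ is bounded, Borel measurable, upper semicontinuous in $\ell$, and zero when $\ell=0$. It need not be concave or monotone.
\item Supplier: The free supply $\bq$ is known and positive in every slot. A shortfall costs $C\in(0,\infty]$ per unit of energy, where $C=\infty$ means that shortfalls are forbidden. We put
\[
\Gamma_\gamma(\bz)=C\sum_t(z_t-\gamma q_t)^+,
\]
with $\infty\cdot0=0$, so that the cost of the load profile $\bz$ is $\Gamma_1(\bz)$.
\item Prices: On a tariff $\bmu\ge0$, consumer $x$ maximizes $U(x,\ell,h)-\ell\,c_{(h,W(x))}(\bmu)$ and then picks her slots by the uniform rule.
\end{itemize}

\begin{definition}
The population is \emph{regular} if, for each $\bmu\ge0$, almost every consumer has a unique best service. All services with $\ell=0$ count as one.
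\end{definition}

Regularity holds, for example, if each consumer has finitely many acceptable services whose values, given her other characteristics, have a joint density. It also holds if she accepts a single duration and her utility is strictly concave in $\ell$. It removes ties between services and leaves the ties between slots in place.

\subsection{Social Welfare Problem}

Let $J^*$ be the supremum of
\begin{equation}\label{eq-welfare}
\int_0^1U(x,\ell(x),h(x))\,dx-\Gamma_1(\bz)
\end{equation}
over all measurable assignments of services and all $\bz$ in the resulting polytope $\cB$. This is the welfare of an efficient DD market. Define the total consumer surplus
\[
V(\bmu)=\int_0^1\max_{\ell,h}\big[U(x,\ell,h)-\ell\,c_{(h,W(x))}(\bmu)\big]dx\ \ge0 .
\]
Let $\mathcal P$ be the set of real vectors with $0\le\mu_t\le C$ for all $t$. Then
\begin{equation}\label{eq-Gamma}
\Gamma_\gamma(\bz)=\sup_{\bmu\in\mathcal P}\bmu\cdot(\bz-\gamma\bq).
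\end{equation}
The integral in \eqref{eq-welfare} is at most $V(\bmu)+\bmu\cdot\bz$. Hence
\begin{equation}\label{eq-dual}
J^*\le V(\bmu)+\bmu\cdot\bq\qquad\text{for all }\bmu\in\mathcal P .
\end{equation}

\begin{lemma}\label{lem-eq}
Let the population be regular and $0<\gamma\le1$. There is $\bmu\in\mathcal P$ with the following property. If $u$ is the total utility of the services chosen at $\bmu$ and $\cB$ is their polytope, then some $\bz$ that minimizes $\bmu\cdot\bz$ over $\cB$ satisfies
\begin{equation}\label{eq-eq}
\Gamma_\gamma(\bz)=\bmu\cdot(\bz-\gamma\bq),\qquad u-\Gamma_\gamma(\bz)\ge\gamma J^* .
\end{equation}
\end{lemma}
\begin{proof}
$V$ is finite and convex on $\mathbb R^T$. Since $V\ge0$ and $\bq$ is positive, $V(\bmu)+\gamma\bmu\cdot\bq$ has a minimizer $\bmu$ on $\mathcal P$. Let $Z$ be the set of minimizers of $\bmu\cdot\bz$ over $\cB$.

A consumer's surplus is the maximum of $U-\ell\bmu(S)$ over a compact set of choices $(\ell,h,S)$, and this expression is upper semicontinuous in the choice. The derivative of her surplus in a direction $\bv$ is therefore the maximum of $-\ell\bv(S)$ over her optimal choices. By regularity these choices differ only in $S$, or all have $\ell=0$. The difference quotients are bounded, so integration gives $V'(\bmu;\bv)=\max_{\bz\in Z}(-\bv\cdot\bz)$. Thus $\partial V(\bmu)=-Z$.

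The optimality condition for $\bmu$ now yields $\bz\in Z$ such that $(\gamma\bq-\bz)\cdot(\bmu'-\bmu)\ge0$ for all $\bmu'\in\mathcal P$. By \eqref{eq-Gamma} this is the first relation in \eqref{eq-eq}. Since $u=V(\bmu)+\bmu\cdot\bz$, we obtain
\[
u-\Gamma_\gamma(\bz)=V(\bmu)+\gamma\bmu\cdot\bq\ge\gamma\big(V(\bmu)+\bmu\cdot\bq\big)\ge\gamma J^*
\]
from \eqref{eq-dual}.
\end{proof}

For $\gamma=1$ the lemma gives an efficient equilibrium with contract prices $c_\omega(\bmu)$ per kW, as in \cite{source,mo}.

\subsection{Welfare under Tariffs}

Now let no contracts be sold. The whole population is divided into $K$ groups, each with its own tariff. Let $J_K$ be the supremum, over shares and tariffs, of total utility less the cost $\Gamma_1$ of the resulting load.

\begin{theorem}\label{thm-welfare}
For a regular population,
\[
J_K\ge\Big(1-\big(1-\tfrac1H\big)^K\Big)J^* .
\]
In particular, $J_K\ge(1-\eps)J^*$ for $K=\lceil H\ln(1/\eps)\rceil$.
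\end{theorem}
\begin{proof}
Fix $0<\gamma<\beta_K$, and take $\bmu$, $u$, $\cB$ and $\bz$ from Lemma \ref{lem-eq}.

\textit{Step 1: a balanced profile.} Let $\bz^*$ minimize $\sum_t y_t^2/q_t$ over $\by\in\cB$, and put $\theta_t=z_t^*/q_t$. This is the lexicographically optimal base of \cite{fujishige}. By first-order optimality, $\bz^*$ minimizes $\bth\cdot\by$ over $\cB$. By \eqref{eq-abel}, every minimizer $\by$ of this linear function has $\by(A)=D(A)$ on each upper level set $A$ of $\bth$. Taking $A=\{t:\theta_t>\gamma\}$ gives
\[
\sum_t(z_t^*-\gamma q_t)^+=D(A)-\gamma\bq(A)\le\bz(A)-\gamma\bq(A)\le\sum_t(z_t-\gamma q_t)^+ .
\]
Hence
\[
\bmu\cdot(\bz^*-\gamma\bq)\le\Gamma_\gamma(\bz^*)\le\Gamma_\gamma(\bz)=\bmu\cdot(\bz-\gamma\bq).
\]
So $\bz^*$ also minimizes $\bmu\cdot\by$ over $\cB$, and $u-\Gamma_\gamma(\bz^*)\ge\gamma J^*$.

\textit{Step 2: the cost of the tariff response.} Apply Corollary \ref{cor-K} to $\bz^*$. Give group $k$ the share $w_k/\beta_K$, and put
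\[
\bar\bsig=\sum_k\frac{w_k}{\beta_K}\,\bsig(\bn^k)\le\frac{\bz^*}{\beta_K}.
\]
Equation \eqref{eq-K} writes $\bz^*$ as a convex combination of points of $\cB$ with positive weights. So each $\bsig(\bn^k)$ minimizes both $\bmu\cdot\by$ and $\bth\cdot\by$ over $\cB$. It follows that $\bar\bsig(L)=\bz^*(L)=\theta\bq(L)$ on each level set $L=\{t:\theta_t=\theta\}$.

If $\theta\le\gamma$, then $\bar\sigma_t\le(\gamma/\beta_K)q_t<q_t$ on $L$. If $\theta>\gamma$, then $q_t\ge(\gamma/\theta)\bar\sigma_t$ on $L$, and therefore
\[
\sum_{t\in L}(\bar\sigma_t-q_t)^+\le\Big(1-\frac\gamma\theta\Big)\bar\bsig(L)=\sum_{t\in L}(z_t^*-\gamma q_t).
\]
Thus $\Gamma_1(\bar\bsig)\le\Gamma_\gamma(\bz^*)$. When $C=\infty$, the finite number $\Gamma_\gamma(\bz^*)$ must be zero. Then every $\theta_t\le\gamma$, and $\bar\bsig$ is strictly below $\bq$ in every slot. For every $C$, therefore, $\Gamma_1$ is continuous at $\bar\bsig$.

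\textit{Step 3: the tariffs.} Offer group $k$ the tariff $\bmu+\delta\bn^k$ and let $\delta\downarrow0$. By compactness and upper semicontinuity, every limit point of a consumer's best services is a best service at $\bmu$. Her surplus is continuous in the prices. Regularity and dominated convergence now show that, per unit of share, the power of each type in group $k$ tends to its value $m_\omega$ at $\bmu$, and the total utility tends to $u$.

Types with $m_\omega=0$ contribute a vanishing load. Let $m_\omega>0$. The response $\bsig(\bn^k)$ minimizes $\bmu\cdot\by$ and gives positive weight to each member of $\cF_\omega(\bn^k)$. Hence $\cF_\omega(\bn^k)\subset\cF_\omega(\bmu)$, and so $\cF_\omega(\bmu+\delta\bn^k)=\cF_\omega(\bn^k)$ for all $\delta>0$. The total load therefore tends to $\bar\bsig$, and welfare tends to
\[
u-\Gamma_1(\bar\bsig)\ge u-\Gamma_\gamma(\bz^*)\ge\gamma J^* .
\]
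Finally let $\gamma\uparrow\beta_K$.
\end{proof}

\begin{remark}
The $K$ tariffs in this proof are arbitrarily close to a single price vector. A consumer's surplus thus depends arbitrarily little on the group to which she is assigned.
\end{remark}

\section{Extremal Cases}\label{sec-cases}

\subsection{Common-window loads and an arbitrary rule}\label{sec-hard}

The construction has $M$ blocks of slots. Block $j$ forces the groups larger than a threshold $\tau_j$ into one slot, which limits their total share. Using a range of thresholds shows that the sizes of the groups cannot decrease much faster than those in Corollary \ref{cor-K}.

\begin{proof}[Proof of Theorem \ref{thm-main}(ii)]
\textit{Step 1: the instance.} Let $N=\lfloor T/M\rfloor\ge2$. Take disjoint blocks $B_1,\dots,B_M$ of $N$ slots each, and let $B_{M+1}$ hold any remaining slots.

For $t\in S$, let $\phi(t,S)$ be the probability under $\nu$ that $t$ has the highest priority in $S$. It does not decrease when other slots are removed from $S$. Label the slots of $B_j$ as $(j,N),(j,N-1),\dots,(j,1)$ by repeatedly removing a slot with the largest $\phi$ among those that remain. This elimination is familiar from cost sharing \cite{moulin}. It ensures that
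\begin{equation}\label{eq-phi}
\phi((j,i),S)\ge1/i\qquad\text{whenever }(j,i)\in S\subset\{(j,1),\dots,(j,i)\}.
\end{equation}
For $j=1,\dots,M$ put
\[
\rho_j=\eps^{(j-1)/M},\qquad\tau_j=\frac{\rho_j}{H_N-1},\qquad
a_{j,1}=1-\rho_j,\qquad a_{j,i}=\frac{\tau_j}{i}\quad(2\le i\le N).
\]
Then $a_{j,i}\ge0$ and $\sum_i a_{j,i}=1$.

Fix $\eta>0$. Class $j$ consists of common-window loads of duration $h_j=(j-1)N+1$ and total power $\eta^j$. The supply is
\[
q_{(j,i)}=\eta^j a_{j,i}+\eta^{j+1}+\dots+\eta^{M+1},
\]
and $q_t=\eta^{M+1}$ on $B_{M+1}$. It is positive. It is also adequate: serve class $j$ throughout $B_1,\dots,B_{j-1}$, and serve a fraction $a_{j,i}$ of that class in slot $(j,i)$.

Let $K$ be smaller than the right side of \eqref{eq-lower}. We show that for all small $\eta$, no $K$ tariffs serve a share $1-\eps$.

\textit{Step 2: a constraint from each block.} Suppose that \eqref{eq-serve} can be met along a sequence $\eta\to0$. There are finitely many weak orders of the slots. Passing to a subsequence, we may assume that the weak order of each tariff is fixed and that the shares converge. Discard the groups whose shares tend to zero. Call the other limits $w_1\ge\dots\ge w_{K'}>0$, so that $K'\le K$ and $\sum_k w_k=1-\eps$.

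Let $b^{k,j}_t$ be the probability that a class $j$ load on tariff $k$ uses slot $t$. Keep only class $j$ on the left of the inequality in \eqref{eq-serve}, divide by $\eta^j$, and pass to the limit. This gives
\begin{equation}\label{eq-limit}
\sum_k w_k b^{k,j}_{(j,i)}\le a_{j,i},\qquad
b^{k,j}_t=0\quad\text{for }t\in B_{j+1}\cup\dots\cup B_{M+1}.
\end{equation}
A class $j$ load needs more slots than $B_1,\dots,B_{j-1}$ contain. By \eqref{eq-limit} it almost surely uses a slot of $B_j$. It then uses the slot of $B_j$ that comes first in its order of price and priority. If $S$ is the set of cheapest slots of $B_j$ under tariff $k$, it follows that $b^{k,j}_t\ge\phi(t,S)$ for $t\in S$.

Let $(j,i)$ be the member of $S$ with the largest label. If $i\ge2$, then \eqref{eq-phi} and \eqref{eq-limit} give $w_k/i\le\tau_j/i$. So a group with $w_k>\tau_j$ has $S=\{(j,1)\}$ and $b^{k,j}_{(j,1)}=1$. Using \eqref{eq-limit} with $i=1$,
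\begin{equation}\label{eq-big}
\sum_{k:\,w_k>\tau_j}w_k\le1-\rho_j,\qquad j=1,\dots,M .
\end{equation}

\textit{Step 3: counting the groups.} Put $R_k=1-w_1-\dots-w_k$, so that $R_0=1$ and $R_{K'}=\eps$. For $1\le k\le K'$ choose $j\in\{1,\dots,M\}$ with
\[
\eps^{1/M}\rho_j\le R_k<\rho_j .
\]
If $w_k>\tau_j$, then $w_1,\dots,w_k$ all exceed $\tau_j$, and \eqref{eq-big} gives $R_k\ge\rho_j$. This is false, so $w_k\le\tau_j$. Therefore
\[
\ln\frac{R_{k-1}}{R_k}\le\frac{w_k}{R_k}\le\frac1{(H_N-1)\,\eps^{1/M}} .
\]
Summing over $k$ gives $K'\ge(H_N-1)\,\eps^{1/M}\ln(1/\eps)$, which contradicts the choice of $K$.
\end{proof}

\subsection{Synchronous tie-breaking}

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
Let $\bz\in\cB$ with $\bz\le\bq$. The polytope $\cB$ has dimension at most $T-1$, so $\bz$ is a convex combination of $T$ vertices, with repetitions allowed. Each vertex is the unique minimizer over $\cB$ of some $\bmu\cdot\by$, and is therefore the response to $\bmu$ under any rule. The $K$ largest weights add up to at least $K/T$. Hence $\lceil(1-\eps)T\rceil$ tariffs suffice.

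Conversely, take common-window loads of duration $1$ and total power $1$, with $q_t=1/T$ for all $t$. Under a synchronous rule each group uses a single slot, so its share is at most $1/T$.
\end{proof}

\subsection{Constant supply}

The supply in \S\ref{sec-hard} varies over many orders of magnitude. When loads have different availability sets, logarithmically many tariffs can be needed even if the supply does not vary at all.

\begin{theorem}\label{thm-flat}
There are populations of unit-duration loads on $T$ slots, each with an adequate constant supply, such that under the uniform rule serving a share $1-\eps$ takes at least $(1-\eps)(1-o(1))\ln T$ tariffs as $T\to\infty$.
\end{theorem}
\begin{proof}
Fix an integer $p\ge2$. Let $N_0=0$, $N_1=1$ and $N_j=\lceil pN_{j-1}/(p-1)\rceil$ for $j\ge2$. Put $e_j=N_j-N_{j-1}$. Then $e_j/N_j\ge1/p$ and $N_j\le p\exp(j/(p-1))$. Let $M$ be the largest integer with $MN_M\le T$, so that $M\ge(p-1-o(1))\ln T$.

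Take $M$ disjoint blocks of $N=\lfloor T/M\rfloor\ge N_M$ slots. Spread a total power $MN$ evenly over all availability sets that consist of $e_j$ slots from block $j$ for each $j$. The constant supply $1$ is adequate: send each load to a uniformly chosen block, and then to a uniformly chosen available slot in it.

Given a tariff, let $S$ be the set of cheapest slots in the union of the blocks. Let $j$ be the last block that meets $S$, and let $t$ be a slot of $S$ in that block. A fraction $e_j/N$ of the power is available at $t$. Each such load chooses uniformly from $W\cap S$, which has at most $N_j$ members. The response at $t$ is therefore at least
\[
MN\cdot\frac{e_j}{N}\cdot\frac1{N_j}\ge\frac Mp .
\]
So every share in \eqref{eq-serve} is at most $p/M$, and $K\ge(1-\eps)(1-1/p-o(1))\ln T$. Let $p$ grow slowly with $T$.
\end{proof}

\section{Tariffs vs duration-differentiated market}\label{sec-compare}

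In a market, tariffs influence what consumers buy as well as when they consume. This extra instrument does not reduce the leading term in the number of tariffs needed to approach the welfare of the DD market.

\begin{theorem}\label{thm-compare}
Let $T\to\infty$ and $\eps\to0$ with $\ln(1/\eps)\le T^{o(1)}$. The least $K$ such that $J_K\ge(1-\eps)J^*$ in every market of \S\ref{sec-market} with a regular population is
\[
(1+o(1))\ln T\ln(1/\eps).
\]
The lower bound holds with $C=\infty$ and common-window consumers who each accept a single service.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm-welfare}. For the lower bound put $\lambda=\ln(1/\eps)$, $M=\lceil\lambda^2\rceil$ and $\eps'=2M\eps$. Eventually $\eps'<1$ and $M\le T/2$. Take the instance of \S\ref{sec-hard} for $\eps'$ and $M$. Choose $\eta$ so small that serving a share $1-\eps'$ requires
\begin{equation}\label{eq-need}
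K\ge\big(H_{\lfloor T/M\rfloor}-1\big)(\eps')^{1/M}\ln(1/\eps')=(1-o(1))\,\lambda\ln T .
\end{equation}
The last equality uses $(\eps')^{1/M}\ge e^{-1/\lambda}$, $\ln(1/\eps')=\lambda-O(\ln\lambda)$ and $M=T^{o(1)}$.

Let class $j$ consist of consumers of total measure $1/M$ who want the service $(M\eta^j,h_j)$. Within each class the value of this service is uniformly distributed on $[1,2]$. Every other service with $\ell>0$ has utility $-1$. The population is regular. Since the supply is adequate for everyone, $J^*=3/2$.

Suppose $J_K\ge(1-\eps)J^*$. Then some $K$ tariffs $\bmu^k$, with shares $w_k$ adding up to $1$, cause no shortfall and give welfare at least $3/2-2\eps$. Let $f_{kj}$ be the fraction of class $j$ that buys on tariff $k$. Each consumer who does not buy loses a value of at least $1$, so
\[
\frac1M\sum_j\sum_k w_k(1-f_{kj})\le2\eps .
\]
Put $w_k'=w_k\min_j f_{kj}$. Then $\sum_k w_k'\ge1-2M\eps=1-\eps'$. If $\bsig$ denotes the response of the full population of \S\ref{sec-hard}, then $\sum_k w_k'\bsig(\bmu^k)$ is at most the actual load, and hence at most $\bq$. So $K$ tariffs serve a share $1-\eps'$, and \eqref{eq-need} applies.
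\end{proof}

\begin{remark}
In \cite{source} the advantage of the DD market is attributed to the flexibility that consumers reveal by buying contracts. Theorem \ref{thm-compare} measures that advantage when supply is known. A supplier that knows the composition of demand, but not the needs of any individual, can make up for the missing reports by publishing more price vectors. In the worst case it takes about $\ln T$ further tariffs to cut the welfare loss by each factor of $e$.
\end{remark}

\section{Conclusions}\label{sec-conclusions}

For a continuum of DD loads that break ties uniformly, a fixed share $1/H_T$ of the contract customers can always be moved to a tariff without changing the load profile. Repeating this step shows that $\lceil H_T\ln(1/\eps)\rceil$ tariffs come within $\eps$ of the contracts in the share of load served, and also in welfare for regular populations. Common-window loads show that the leading term is optimal in the ranges of Corollary \ref{cor-sharp} and Theorem \ref{thm-compare}. Without randomization in the devices, the number of tariffs needed to serve a fixed share is linear in $T$.

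The results assume exact indifference to timing and advance knowledge of the supply, or of its duration curve for common-window loads. They do not address a duration curve that is itself uncertain. We have not determined whether Theorem \ref{thm-split} extends to storage with both power and energy limits, or to loads that cannot be interrupted. It is also open whether the factor $2$ in Theorem \ref{thm-compute} can be removed.

\appendix[Proof of Theorem \ref{thm-compute}]

Take $\Lambda=2H$ in Lemma \ref{lem-step} and in \eqref{eq-Psi}. The proof of Theorem \ref{thm-split} shows that any maximizer of $\Psi$ on $\{0,\dots,T-1\}^T$ gives the required decomposition. We show that $\Psi$ is supermodular. It suffices to prove, for each type $\omega=(h,W)$ and each $t\in W$, that
\[
\Delta(\bn)=\psi_\omega(\bn+\one_{\{t\}})-\psi_\omega(\bn)
\]
does not decrease when a coordinate other than $n_t$ is raised.

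Let $N^-$, $N^0$ and $N^+$ be the numbers of slots of $W$ with price at most $n_t-1$, $n_t$ and $n_t+1$, respectively. Raising another coordinate can only lower these numbers.

If $N^0>h$, raising $n_t$ leaves $c_\omega$ unchanged and removes $t$ from the tie, if it belonged to it. With $r=(h-N^-)^+$ and $s=N^0-h$,
\[
\Delta(\bn)=\sum_{a=1}^r\frac1{a+s}\le H-1 .
\]
If $N^0\le h$, then $t$ lies in every cheapest schedule, and raising $n_t$ adds $1$ to $c_\omega$. When $N^+>h$ it also adds $t$ to the tie at the next price level. With $r'=h-N^0$ and $s'=(N^+-h)^+$,
\[
\Delta(\bn)=2H-\sum_{b=1}^{s'}\frac1{r'+1+b}\ge H+1 .
\]
Each expression is non-increasing in $N^-$, $N^0$ and $N^+$, and the second always exceeds the first. This proves supermodularity.

Encode $\bn$ by the set $\{(t,i):1\le i\le n_t\}$. These sets are closed under union and intersection, and $-\Psi$ is a submodular function on them that can be evaluated in polynomial time. A submodular function on such a family, given by an explicit partial order, can be minimized in polynomial time \cite{schrijver}. Finally, $\bsig(\bn)$ and $\by$ are given by explicit formulas. \hfill$\Box$

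\end{document}
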